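# Quantum-Inspired Agnostic Learning of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that hidden Markov models can be learned agnostically from sample and query access. Let $p$ be an arbitrary distribution on strings of length $n$, from which we can draw samples and whose probabilities we can query. For every fixed $\delta>0$, our algorithm runs in quasi-polynomial time and returns a distribution within total variation distance $(1+\delta)\mathrm{OPT}+\epsilon$ of $p$. Here $\mathrm{OPT}$ is the distance from $p$ to the nearest $r$-state hidden Markov model. The same holds when only conditional samples are available. Earlier query algorithms for this class assume that the model is correctly specified. We assume nothing about $p$, and no mixing or non-degeneracy of the model. The algorithm applies a sampled principal component regression at every node of a binary tree over the positions.

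**Keywords:** Hidden Markov Models · Agnostic Learning · Sampling

## 1 Introduction

A hidden Markov model (HMM) with $r$ states generates a string $Y\in\Sigma^n$ as follows. It draws a state $S_0\in[r]$. Then, for $t=1,\dots,n$, it draws a pair $(Y_t,S_t)$ from a law that depends only on $t$ and $S_{t-1}$. The resulting distributions are those of probabilistic automata, or nonnegative tensor trains.

Learning an HMM from samples alone is as hard as learning noisy parities [12,15]. Probability queries alone do not suffice either, since they cannot locate a point mass. It is therefore natural to give the learner both. This is the access one has to a trained language model that is to be copied.

Such a model is rarely an HMM. The *agnostic* problem allows any distribution $p$, and asks for a stand-alone model whose error is comparable to

$$\mathrm{OPT}_r(p)=\min\{d_{TV}(p,h): h\text{ is an HMM with } r\text{ states}\}.$$

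The standard solution is to enumerate a net of HMMs and select one of them by pairwise tests [5]. This takes time exponential in $n$ and $r$. To our knowledge, no subexponential algorithm was known to reach error $O(\mathrm{OPT})+\epsilon$, with or without queries.

### 1.1 Related Work

Spectral methods learn HMMs from samples under non-degeneracy conditions [10,15]. In the tradition of Angluin's algorithm for automata [1], Mahajan, Kakade, Krishnamurthy and Zhang [14] removed these conditions, given samples and exact conditional probabilities. Liu and Moitra [13] did so with conditional samples only. These two papers are the closest to ours. Their algorithms run in polynomial time and cover all low-rank distributions, but their theorems assume that the oracle belongs to the class. We allow a constant fraction of the mass to be moved adversarially.

Golowich, Liu and Shetty [8] learn models whose logit matrices are very close to low rank, which is a different class. Ron and Rubinfeld [16] learn deterministic automata under the uniform distribution with random label errors.

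In the quantum setting, matrix product states can be learned agnostically from copies of a state [2,3]. Those guarantees are Euclidean. For distributions they would concern the amplitude vector $\sqrt h$, which need not have low rank when $h$ is an HMM.

### 1.2 Our Methods and Result

Our starting point is the principal component regression of Chen et al. [4], which builds on [7,17]. It works with a matrix too large to read. It finds the leading directions by sampling, stores them, estimates regression coefficients by sampled inner products, and recovers sample access to the result. Its input model, applied to the vector $\sqrt p$, is exactly samples together with probability queries.

We use this pattern recursively:

1. Split an interval of positions in half, and view a function of strings as a matrix.
2. Sample columns and learn them recursively. One of the learned columns serves as a principal direction.
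3. Regress the matrix on that direction, and repeat on the residual.
4. Reweight the product of the two halves' sampling distributions to obtain one for the whole interval.

Three difficulties arise. First, merging two halves squares the importance weights. Second, it raises the detectable correlation to a power. Lemma 4 restores both quantities to fixed values after every merge. Third, a constant fraction of the best HMM may lie where $p$ vanishes. Lemma 6 shows that, once some states are pruned, almost every remaining trajectory splits into a few pieces that can be reached through $p$.

**Theorem 1.** *Let $p$ be any distribution on $\Sigma^n$, where $|\Sigma|=q$, and let $\delta,\epsilon\in(0,1/2]$. There is an algorithm that draws $O(n^4r^4/\epsilon^2)$ samples from $p$, queries values $p(y)$, and runs in expected time*

$$(nqr/\epsilon)^{O(\delta^{-1}\log n\,\log(n/\epsilon))}.$$

*With probability at least $9/10$, it outputs a distribution $\hat h$ satisfying*

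$$d_{TV}(p,\hat h)\le(1+\delta)\,\mathrm{OPT}_r(p)+\epsilon .$$

*Within the same time bound, and without access to $p$, one can sample from $\hat h$ and evaluate it up to its normalizing constant.*

The learner is improper: $\hat h$ need not be an HMM. Its running time is quasi-polynomial, and we do not prove a polynomial bound.

## 2 Preliminaries

Assume $n,q\ge2$. We write $(a,b]=\{a+1,\dots,b\}$. A function is *bounded* if its values lie in $[-1,1]$, and $\mathrm{clip}$ denotes truncation to this range. A *test* is a nonnegative measure of mass at most one. Put $\alpha(f)=\sum_x\alpha(x)f(x)$ and $\langle f,g\rangle_\nu=\nu(fg)$. The *excess* of $\alpha$ over a measure $\nu$ is

$$\mathrm{ex}(\alpha,\nu)=\sum_x(\alpha(x)-\nu(x))_+ .$$

It is convex in $\alpha$, and equals $d_{TV}$ when both arguments are distributions.

A function is *explicit* if it is computed by a stored straight-line program with no oracle calls. Real arithmetic, comparisons and table look-ups have unit cost. Shared subprograms are counted once.

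We fix the parameters

$$\epsilon_0=\frac{\epsilon}{(2n)^7},\qquad k=\Big\lceil\frac{\ln(1/\epsilon_0)}{\delta}\Big\rceil,\qquad \Lambda=\Big\lceil\frac{300n^2r^2}{\epsilon}\Big\rceil,\qquad \Gamma=(nqr^2\Lambda^2)^k .$$

Let $K$ be the least power of two above $C(\Gamma^2/\epsilon_0)^2$, for a large absolute constant $C$. Put $\theta=K^{-4}$ and $\tau=K^{-9}$. Then

$$K\ge\max(n,q,r,1/\epsilon_0),\qquad 1+\frac{40\,\Gamma^2\log_2K}{\epsilon_0}\le K. \tag{1}$$

We will use the following observation repeatedly. Suppose $\alpha$ is a test, $\mu$ is a distribution of full support, and $\mathrm{ex}(\alpha,K\mu)\le e$. Then $\psi=\min(\alpha/\mu,K)$ satisfies

$$\|\psi\|_\mu^2\le K,\qquad |\alpha(f)-\langle f,\psi\rangle_\mu|\le e\,\|f\|_\infty . \tag{2}$$

**Estimates.** Every quantity we estimate is the mean of a function of magnitude at most $K^2$, and is needed to accuracy $K^{-O(1)}$. By Hoeffding's inequality, $K^{O(1)}$ fresh samples give failure probability at most $2e^{-K}$. The guarantees below are asserted on the event that no such bound fails, including the two kinds used in the proof of Lemma 2. We take the union bound in Section 4. A loop is aborted if it exceeds its stated number of rounds.

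## 3 Learning via Sampling

### 3.1 Data Structure

**Definition 1.** Let $\nu$ be a distribution that we can sample. A *$\kappa$-detector* for $\nu$ receives query access to a bounded function $f$. It returns either "none" or an explicit bounded $u$ with $\langle f,u\rangle_\nu\ge\kappa$. It has *error $e$ on a test $\alpha$* if it returns "none" only when $|\alpha(f)|\le e$.

**Definition 2.** A *summary* of an interval $I$ is a samplable distribution $\mu_I$ of full support on $\Sigma^I$, together with a $\theta$-detector for $\mu_I$. It has *defect $e$ on $\alpha$* if $e\ge\epsilon_0$, $\mathrm{ex}(\alpha,K\mu_I)\le e$, and the detector has error $e$ on $\alpha$.

Tests occur only in the analysis, and no procedure depends on them. Errors and defects average under convex combinations of tests.

We arrange the positions in a balanced binary tree of intervals, of height $\lceil\log_2n\rceil$, and store a summary at each node.

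At a leaf, $\mu_I$ is uniform. The detector tabulates $f$ and returns it if $\|f\|_{\mu_I}^2\ge\theta$. Otherwise $\|f\|_\infty\le\sqrt{q\theta}\le\epsilon_0$, and it returns "none". Since $K\ge q$, this summary has defect $\epsilon_0$ on every test.

An internal node with children $L,R$ stores an explicit weight $w:\Sigma^I\to[1,K^2]$. Its distribution is

$$\mu_I=\frac{wD}{D(w)},\qquad D=\mu_L\otimes\mu_R .$$

We sample $\mu_I$ by drawing from $D$ and accepting with probability $w/K^2$. We also estimate each normalizer $D(w)$ to within $\epsilon/(4n)$. This gives explicit functions $\hat\mu_I$ and $\hat D$ that are constant multiples of $\mu_I$ and $D$. Each multiplier, and its reciprocal, is within $\epsilon$ of one.

### 3.2 Technical Lemmas

The first lemma is the familiar boosting proof of weak regularity [6,18]. It rests on one inequality. If $f,P,u$ are bounded and $\langle f-P,u\rangle_\nu\ge\kappa$, then

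$$\|f-\mathrm{clip}(P+\kappa u)\|_\nu^2\le\|f-P\|_\nu^2-\kappa^2. \tag{3}$$

**Lemma 1 (fitting).** *Suppose we have a $\kappa$-detector for $\nu$, with $\kappa\ge K^{-19}$, and $K^{O(1)}$ explicit bounded functions $\phi_j(x,t)$. Given queries to a bounded $f$, in $K^{O(1)}$ rounds we can compute an explicit bounded $P$ such that:*

1. *$|\langle f-P,\phi_j(\cdot,P(\cdot))\rangle_\nu|\le\tau$ for every $j$;*
2. *$|\alpha(f-P)|\le2e$ whenever the detector has error $e$ on $\alpha$.*

*Proof.* Start with $P=0$. Run the detector on $(f-P)/2$. If it returns a function, update $P$ by (3). Otherwise, estimate the correlations in item 1 to within $\tau/3$. If an estimate has magnitude at least $2\tau/3$, update along the corresponding signed function with step $\tau/3$. If none does, stop. Both conclusions then hold. The potential in (3) starts at most at one, and each update lowers it by at least $K^{-38}$. ∎

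We call this *fitting $f$ with checks $\phi_j$*.

In the next two lemmas, $L$ and $R$ have summaries with defects $e_L$ on $\alpha$ and $e_R$ on $\beta$, and $D=\mu_L\otimes\mu_R$. We view $f(x,z)$ as a matrix with columns $f_z=f(\cdot,z)$.

**Lemma 2 (a principal direction and its coefficients).** *Given queries to a bounded $f$, a procedure making $K^{O(1)}$ calls to the detector of $L$ does one of the following.*

1. *It returns an explicit bounded $u$ and points $x_1,\dots,x_m$, with $m=K^{O(1)}$, such that*
$$\langle f,u\otimes v\rangle_D\ge\tau^2,\qquad\text{where } v(z)=\frac1m\sum_{l}u(x_l)f(x_l,z).$$
2. *It returns "none", in which case $|(\alpha\otimes\beta)(f)|\le4(e_L+e_R)$.*

*Proof.* Let $N=2K^{19}$. For $i=1,\dots,N$, draw $z_i\sim\mu_R$, and obtain $P_i$ by fitting $f_{z_i}$ with checks $P_1,\dots,P_{i-1}$. Unmarked inner products in this proof are under $\mu_L$. Define

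$$s_i=\mathbb E_{z\sim\mu_R}\langle P_i,f_z\rangle^2=\mathbb E_{x,x',z}\,P_i(x)P_i(x')f(x,z)f(x',z).$$

Estimate each $s_i$ to within $\tau^2$. If no estimate reaches $3\tau^2$, return "none".

Otherwise take a corresponding $u=P_i$, so that $s_i\ge2\tau^2$, and draw the $x_l$ independently from $\mu_L$. Then $\langle f,u\otimes v\rangle_D$ is an average of $m$ independent bounded variables with mean $s_i$. For a suitable $m$, it is at least $\tau^2$.

Now suppose $|(\alpha\otimes\beta)(f)|>4(e_L+e_R)$. We show that some $s_i\ge4\tau^2$, so that "none" is not returned. Let

$$Z=\{z:|\alpha(f_z)|>3e_L+\epsilon_0\}.$$

Since $|(\alpha\otimes\beta)(f)|\le3e_L+\epsilon_0+\beta(Z)$, we have $\beta(Z)>e_R+\epsilon_0$. Hence $\mu_R(Z)>\epsilon_0/K$. By Hoeffding's inequality, at least $N\epsilon_0/(2K)$ of the $z_i$ lie in $Z$.

Let $\psi=\min(\alpha/\mu_L,K)$. For $z_i\in Z$, Lemma 1 and (2) give $|\langle P_i,\psi\rangle|>\epsilon_0$. With $\sigma_i=\mathrm{sign}\langle P_i,\psi\rangle$, Cauchy–Schwarz yields

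$$\sum_{i,j}|\langle P_i,P_j\rangle|\ge\Big\|\sum_i\sigma_iP_i\Big\|^2\ge\frac1K\Big(\frac{N\epsilon_0^2}{2K}\Big)^2\ge N^2K^{-8}. \tag{4}$$

For $j>i$, the checks give $|\langle P_i,P_j\rangle|\le|\langle P_i,f_{z_j}\rangle|+\tau$. These $z_j$ are independent of $P_i$. So Hoeffding's inequality also gives, for every $i$,

$$\sum_{j>i}|\langle P_i,f_{z_j}\rangle|\le(N-i)\sqrt{s_i}+N\tau .$$

The left side of (4) is therefore at most $N+N^2(\max_i\sqrt{s_i}+3\tau)$. It follows that $\max_i\sqrt{s_i}\ge K^{-8}-4\tau\ge2\tau$. ∎

The coefficient function $v$ still calls the oracle. The next lemma removes this dependence.

**Lemma 3 (merging).** *There is a $K^{-19}$-detector for $D$ with error $12(e_L+e_R)$ on $\alpha\otimes\beta$. It makes $K^{O(1)}$ calls to the two given detectors. Moreover, $\mathrm{ex}(\alpha\otimes\beta,K^2D)\le e_L+e_R$.*

*Proof.* The last statement follows by comparing $\alpha\otimes\beta$ with $\min(\alpha,K\mu_L)\otimes\min(\beta,K\mu_R)$.

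On input $f$, start with $A=0$ and repeat the following round.

1. Apply Lemma 2 to $(f-A)/2$. If it returns $u\otimes v$, update $A$ along it by (3), with step $\tau^2/4$, and begin a new round.
2. Apply Lemma 2 to $A$, with the roles of $L$ and $R$ exchanged. If it returns "none", return "none".
3. We now have $u\otimes v$ with $\langle A,u\otimes v\rangle_D\ge\tau^2$. Estimate $\langle f,u\otimes v\rangle_D$ to within $\tau^2/4$. If the estimate is at least $\tau^2/2$, return $u\otimes v$. Otherwise $\langle f-A,-u\otimes v\rangle_D\ge\tau^2/4$, and we update $A$ along $-u\otimes v$ with step $\tau^2/4$.

By (3), there are at most $16\tau^{-4}$ updates. A returned function has correlation at least $\tau^2/4\ge K^{-19}$ with $f$. If the answer is "none", Lemma 2 gives

$$|(\alpha\otimes\beta)(f)|\le|(\alpha\otimes\beta)(f-A)|+|(\alpha\otimes\beta)(A)|\le(8+4)(e_L+e_R).$$

It remains to check that the output is explicit and that $A$ can be queried efficiently. Let $\pm u_j\otimes v_j$ be the successive update directions. We claim that every $u_j$ is explicit. In step 1 this is part of Lemma 2. In step 3, $v$ is explicit and

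$$u(x)=\frac1m\sum_lv(z_l)A(x,z_l)$$

for fixed points $z_l$. Once the numbers $v(z_l)$ and $v_j(z_l)$ are stored, $u(x)$ is computed from the earlier values $u_j(x)$ with $K^{O(1)}$ operations. This proves the claim, and shows that the output is explicit.

To evaluate $A(x,z)$, query $f(x_l,z)$ at all the points $x_l$ stored in step 1. Then replay the updates in order, simultaneously for $x$ and for all these points. Each $v_j(z)$ is either explicit or computable from values already obtained. This costs $K^{O(1)}$ queries and evaluations of stored programs. ∎

Merging has worsened $K$ to $K^2$ and $\theta$ to $K^{-19}$. We now undo both losses, guided by a function $F$ that need only be queryable.

**Lemma 4 (reweighting).** *Suppose we have a $K^{-19}$-detector for $D$, and queries to a function $F$ whose values are powers of two in $[1,K^2]$, with $D(F)\le10\Gamma^2$. Using $K^{O(1)}$ detector calls, we can compute an explicit $w$ with values in $[1,K^2]$ and a summary with distribution $\mu=wD/D(w)$. Each call to its detector makes $K^{O(1)}$ calls to the given one.*

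*Let $\gamma$ be a test, $e\ge2\epsilon_0$ and $\zeta\ge0$. Suppose that the given detector has error $12e$ on $\gamma$, and that*

$$\mathrm{ex}(\gamma,K^2D)\le e,\qquad \mathrm{ex}(\gamma,FD)\le e+\zeta .$$

*Then the summary has defect $52e+\zeta$ on $\gamma$.*

*Proof.* **The weight.** Put $\ell=2\log_2K$ and start with $w=1$. In each round, let $U=\{x:F(x)>w(x)\}$. Obtain $P$ by fitting $\mathbf 1_U$ with the check $\mathbf 1\{P\ge\epsilon_0\}$, and let $G=\{P\ge\epsilon_0\}$. Estimate $D(G)$ to within $\tau$, and stop if the estimate is below $K^{-4}$.

Otherwise $D(G)\ge K^{-4}/2$, and the check gives $D(U\cap G)\ge\epsilon_0D(G)-\tau$. The function $F$ takes at most $\ell$ values on $U$. For each value $\lambda$, estimate the measure of $U_\lambda=U\cap G\cap\{F=\lambda\}$ to within $\tau$. Choose the $\lambda$ with the largest estimate. Then

$$D(U_\lambda)\ge\frac{\epsilon_0D(G)}{\ell}-3\tau\ge\frac{\epsilon_0D(G)}{2\ell}\ge\frac{1}{4K^6}.$$

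Replace $w$ by $\max(w,\lambda\mathbf 1_G)$, which is explicit. The set $U_\lambda$ leaves $U$ permanently, so there are at most $4K^6$ such rounds. Each raises $D(w)$ by at most

$$\lambda D(G)\le\frac{2\ell}{\epsilon_0}D(F\mathbf 1_{U_\lambda}).$$

Summing over these disjoint sets and using (1), we get $D(w)\le1+2\ell D(F)/\epsilon_0\le K$.

At termination $D(G)\le2K^{-4}$, so $\gamma(G)\le2K^{-2}+e\le\epsilon_0+e$. By Lemma 1,

$$\gamma(U)\le\gamma(P)+24e\le\epsilon_0+\gamma(G)+24e\le26e .$$

Outside $U$ we have $K\mu\ge wD\ge FD$. Therefore

$$\mathrm{ex}(\gamma,K\mu)\le27e+\zeta. \tag{5}$$

**The detector.** Given $f$, obtain $P$ by fitting $f$ under $D$ with the check $wP/K^2$. Since $D(w)\ge1$, this gives $|\langle f-P,P\rangle_\mu|\le K^2\tau\le\theta$. Estimate $\langle f,P\rangle_\mu$ to within $\theta$. Return $P$ if the estimate is at least $2\theta$, and "none" otherwise.

A returned $P$ has correlation at least $\theta$ with $f$. If the answer is "none", then $\|P\|_\mu^2\le4\theta$. Lemma 1, (2) and (5) then give

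$$|\gamma(f)|\le24e+(27e+\zeta)+2\sqrt{K\theta}\le52e+\zeta .\qquad∎$$

The remaining lemmas supply the tests and the function $F$. Fix an optimal HMM $h$, put $\eta=d_{TV}(p,h)$, and let $H$ be the joint law of its states and output. Define

$$M(s,y)=H(s,y)\min(1,p(y)/h(y)),$$

with $M(s,y)=0$ where $h(y)=0$. Then $M\le H$, the mass of $M$ is $1-\eta$, and its $Y$-marginal is at most $p$.

For a nonempty interval $J=(a,b]$, write a string as $(x,c)$, where $x\in\Sigma^J$ and the *context* $c$ holds the other positions. Let $h_J(x\mid i,j)$ be the law of $Y_J$ given $S_a=i$ and $S_b=j$. Conditioning events of probability zero are ignored throughout.

Draw $\Lambda^2$ samples from $p$. Call the segment $(i,x,j)$ on $J$ *seen* if the context $c$ of some sample satisfies

$$p(x\mid c)\ge h_J(x\mid i,j)/\Lambda. \tag{6}$$

Let $\mathcal E$ be the set of trajectories whose segments $(S_a,Y_J,S_b)$ are seen for all nonempty intervals $J$.

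**Lemma 5.** *With probability at least $0.99$ over the samples, $M(\mathcal E^c)\le\epsilon$.*

*Proof.* Fix $J$, and divide the tuples $(i,j,x,c)$ into three groups.

The first group consists of those violating (6). For them, $M(i,j,x,c)\le p(x,c)\le p(c)h_J(x\mid i,j)/\Lambda$. Their total $M$-mass is at most $r^2/\Lambda$.

The second consists of those with $H(i,j,c)>\Lambda p(c)$. Since $M(i,j,c)\le p(c)$, their total $M$-mass is at most $1/\Lambda$.

For the remaining tuples, the Markov property gives

$$M(i,j,x,c)\le H(i,j,c)\,h_J(x\mid i,j)\le\Lambda p(c)\,h_J(x\mid i,j).$$

Fix $(i,x,j)$, and let $\pi$ be the $p$-probability that a context satisfies (6). The remaining tuples with this segment have mass at most $\Lambda\pi\,h_J(x\mid i,j)$. The segment is unseen with probability $(1-\pi)^{\Lambda^2}$, and $\pi(1-\pi)^{\Lambda^2}\le\Lambda^{-2}$. So the expected unseen mass in this group is at most $r^2/\Lambda$.

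Summing over at most $n^2$ intervals gives $\mathbb E\,M(\mathcal E^c)\le3n^2r^2/\Lambda\le\epsilon/100$. Markov's inequality finishes the proof. ∎

Let $\mathcal E_a$ be the event that all segments of the trajectory starting at time $a$ are seen. Call state $i$ *bad at time $a$* if $H(\mathcal E_a\mid S_a=i)<\delta$. For $I=(a,b]$, define the tests

$$\alpha_I^{ij}(x)=H\big(Y_I=x,\ \text{no bad state at times }a,\dots,b\ \big|\ S_a=i,\,S_b=j\big).$$

If $I$ has children $L=(a,m]$ and $R=(m,b]$, the Markov property gives the convex combination

$$\alpha_I^{ij}=\sum_{s}H(S_m=s\mid S_a=i,S_b=j)\;\alpha_L^{is}\otimes\alpha_R^{sj}. \tag{7}$$

The *pruned model* is the test $h'=\mathbb E_H\,\alpha_{(0,n]}^{S_0S_n}$.

We also define a list $\mathcal L_I$ of distributions on $\Sigma^I$. Choose cut points $a=a_0<\dots<a_{k'}=b$ with $k'\le k$, and put $J_l=(a_l,a_{l+1}-1]$. For each nonempty $J_l$, choose a sample and take its context $c_l$ outside $J_l$. Include in the list

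$$\rho(x)=q^{-k'}\prod_{l:\,J_l\ne\emptyset}p(x_{J_l}\mid c_l).$$

The list has at most $(n\Lambda^2)^k\le\Gamma$ members, and it does not depend on $h$. We can query the multiple $\tilde\rho$ of $\rho$ obtained by replacing each conditional probability with the joint probability $p(x_{J_l},c_l)$.

The second part of the next lemma is a stopping-time argument in the manner of John and Nirenberg [11].

**Lemma 6 (pruning and splicing).** *Suppose $M(\mathcal E^c)\le\epsilon$. Then:*

1. *$\mathrm{ex}(p,h')\le(1+2\delta)\eta+2\epsilon$.*
2. *For every $I=(a,b]$, the numbers $\zeta_I^{ij}=\mathrm{ex}\big(\alpha_I^{ij},\,\Gamma\max_{\rho\in\mathcal L_I}\rho\big)$ satisfy $\mathbb E_H\,\zeta_I^{S_aS_b}\le\epsilon_0$.*

*Proof.* Let $\mathcal B$ be the event that a bad state is visited. The strong Markov property at the first such visit gives $H(\mathcal B\cap\mathcal E)\le\delta H(\mathcal B)$. Also $H(\mathcal E^c)\le\eta+\epsilon$. Hence $H(\mathcal B)\le(\eta+\epsilon)/(1-\delta)$, and

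$$M(\mathcal B)\le\delta H(\mathcal B)+\epsilon\le2\delta\eta+2\epsilon .$$

The $Y$-marginal of $M$ restricted to $\mathcal B^c$ lies below both $p$ and $h'$. Its mass is $1-\eta-M(\mathcal B)$. This proves item 1.

For item 2, set $a_0=a$. Let $a_{l+1}$ be the first $t\in(a_l,b]$ for which the segment on $(a_l,t]$ is unseen, or $b$ if there is none. These are stopping times. If the state at time $a_l$ is not bad, then $a_{l+1}=b$ with conditional probability at least $\delta$. Consequently,

$$H(\text{no bad state at times }a,\dots,b,\ \text{and }a_k<b)\le(1-\delta)^k\le\epsilon_0. \tag{8}$$

For a trajectory with $a_k=b$, record its cut points and the states $(i_l,j_l)$ at the two ends of each $J_l$. There are at most $(nr^2)^k$ records.

Fix a record and a string $x$ that can occur together. The segments $(i_l,x_{J_l},j_l)$ on the nonempty $J_l$ are then all seen. Outputs on fixed disjoint intervals are independent given the states at their ends. Thus, given $S_a$ and $S_b$, the probability of this record together with $Y_I=x$ is at most

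$$\prod_{l:\,J_l\neq\emptyset}h_{J_l}(x_{J_l}\mid i_l,j_l)\le(\Lambda q)^k\max_{\rho\in\mathcal L_I}\rho(x),$$

where we used (6). Summing over records gives

$$H(Y_I=x,\ a_k=b\mid S_a,S_b)\le\Gamma\max_{\rho\in\mathcal L_I}\rho(x).$$

So $\zeta_I^{ij}$ is at most the conditional probability of the event in (8). Averaging proves item 2. ∎

## 4 Main Algorithm

The algorithm builds the summaries from the leaves upward. It then minimizes the distance to $p$ by projected subgradient steps [19]. As in [9], each subgradient is replaced by a learned approximation.

> **Algorithm 1: Agnostic learning of an HMM**
>
> **Input:** samples from $p$, queries to $p$, and $r,\delta,\epsilon$.
> **Output:** a distribution $\hat h$.
>
> 1. Draw $\Lambda^2$ samples, form the lists $\mathcal L_I$, and create the leaf summaries.
> 2. Process each internal node $I$ after its children $L,R$:
>    - (a) Form $D=\mu_L\otimes\mu_R$ and the detector of Lemma 3.
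>    - (b) For each $\rho\in\mathcal L_I$ and $\lambda\in\{1,2,4,\dots,2^K\}$, estimate the $D$-mean of $\min(K^2,\lambda\tilde\rho/\hat D)$ to within $1$. For each $\rho$, keep the function with the largest $\lambda$ whose estimate is at most $3\Gamma$, if there is one. Let $F$ be the maximum of $1$ and the kept functions, rounded up to a power of two.
>    - (c) Build the summary of $I$ by Lemma 4.
> 3. Let $\mu$ be the distribution at the root, $g_1=0$ and $T=\lceil K^2/\epsilon^2\rceil$. For $t=1,\dots,T$:
>    - (a) Estimate $\mu(g_t)$ to within $\epsilon$. Set $b_t=1$ if the estimate exceeds $1$, and $b_t=0$ otherwise.
>    - (b) Obtain $P_t$ by fitting $f_t=\mathbf 1\{p/\hat\mu>g_t\}-b_t$ with the check $g_t/K$.
>    - (c) Let $g_{t+1}$ be $g_t+\epsilon P_t$ truncated to $[0,K]$.
> 4. Output $\hat h\propto(\bar g+\epsilon)\mu$, where $\bar g=\frac1T\sum_{t\le T}g_t$.

**Theorem 1 (restated).** *With probability at least $9/10$, Algorithm 1 run with parameters $\delta/2$ and $\epsilon/13$ satisfies $d_{TV}(p,\hat h)\le(1+\delta)\mathrm{OPT}_r(p)+\epsilon$, within the sample and time bounds of Section 1.2.*

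*Proof.* We analyze the run with parameters $\delta,\epsilon$, and prove the bound $(1+2\delta)\eta+13\epsilon$.

**Step 1.** With probability at least $0.98$, the conclusion of Lemma 5 holds and every sample $y$ has $p(y)\ge q^{-n}/(100\Lambda^2)$. Assume both. Every sampled context then has at least this probability too.

**Step 2.** Fix $\rho\in\mathcal L_I$. The constant $\rho/\tilde\rho$ lies between $1$ and $(100\Lambda^2q^n)^k$, and $\hat D/D$ lies in $[1/2,2]$. So some $\lambda$ in the searched range satisfies

$$\Gamma\rho/D\le\lambda\tilde\rho/\hat D\le2\Gamma\rho/D .$$

Its estimate is at most $2\Gamma+1\le3\Gamma$, so the kept $\lambda$ is at least as large. Every kept function has mean at most $4\Gamma$. Therefore

$$D(F)\le2(1+4\Gamma^2)\le10\Gamma^2,\qquad FD\ge\min\Big(K^2D,\ \Gamma\max_{\rho\in\mathcal L_I}\rho\Big). \tag{9}$$

We now bound the defect $e_I^{ij}$ on $\alpha_I^{ij}$ by induction. At a leaf it is $\epsilon_0$. At an internal node, put

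$$e=\sum_sH(S_m=s\mid S_a=i,S_b=j)\,(e_L^{is}+e_R^{sj})\ \ge\ 2\epsilon_0 .$$

By (7) and Lemma 3, the merged detector has error $12e$ on $\alpha_I^{ij}$, and $\mathrm{ex}(\alpha_I^{ij},K^2D)\le e$. By (9), $\mathrm{ex}(\alpha_I^{ij},FD)\le e+\zeta_I^{ij}$. Lemma 4 therefore gives the defect $e_I^{ij}=52e+\zeta_I^{ij}$.

Let $\bar e_I=\mathbb E_H\,e_I^{S_aS_b}$. By Lemma 6,

$$\bar e_I\le52(\bar e_L+\bar e_R)+\epsilon_0\le105\max(\bar e_L,\bar e_R).$$

Since $105^{\lceil\log_2n\rceil}\le(2n)^7$, the summary at the root has defect $\epsilon$ on $h'$.

**Step 3.** Let $\tilde p=p\mu/\hat\mu$, so that $\|\tilde p-p\|_1\le\epsilon$. Consider the convex functional

$$\Phi(g)=\mathrm{ex}(\tilde p,g\mu)+(\mu(g)-1)_+$$

and the comparator $g^*=\min(h'/\mu,K)$. We have $\mu(g^*)\le1$ and $\|h'-g^*\mu\|_1\le\epsilon$. Hence Lemma 6 gives

$$\Phi(g^*)\le(1+2\delta)\eta+4\epsilon .$$

By convexity of the positive part, and allowing for the error in $b_t$,

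$$\Phi(g_t)-\Phi(g^*)\le\langle f_t,g^*-g_t\rangle_\mu+\epsilon .$$

Lemma 1 and (2) give $|\langle f_t-P_t,g^*\rangle_\mu|\le4\epsilon$. The check gives $|\langle f_t-P_t,g_t\rangle_\mu|\le K\tau\le\epsilon$. Thus

$$\Phi(g_t)-\Phi(g^*)\le\langle P_t,g^*-g_t\rangle_\mu+6\epsilon .$$

Truncation to $[0,K]$ cannot increase the distance to $g^*$, so

$$\|g_{t+1}-g^*\|_\mu^2\le\|g_t-g^*\|_\mu^2-2\epsilon\langle P_t,g^*-g_t\rangle_\mu+\epsilon^2 .$$

Summing over $t$, the average of $\langle P_t,g^*-g_t\rangle_\mu$ is at most $K^2/(2\epsilon T)+\epsilon/2\le\epsilon$. By convexity,

$$\Phi(\bar g)\le(1+2\delta)\eta+11\epsilon .$$

**Step 4.** Put $g=\bar g+\epsilon$, so that $\Phi(g)\le\Phi(\bar g)+\epsilon$. If $\mu(g)\le1$, normalizing $g\mu$ only adds mass. Otherwise it removes mass $\mu(g)-1$. In both cases $\mathrm{ex}(\tilde p,\hat h)\le\Phi(g)$. Therefore

$$d_{TV}(p,\hat h)\le\Phi(g)+\epsilon\le(1+2\delta)\eta+13\epsilon .$$

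The function $g$ is explicit and takes values in $[\epsilon,K+\epsilon]$. So $\hat h$ is proportional to the explicit function $g\hat\mu$, and it can be sampled by rejection from $\mu$.

**Running time.** Over nodes of height at most $j$, let:

- $\mathsf S_j$ bound the program size of $w$ and of any detector output;
- $\mathsf Q_j$ bound the number of queries a detector makes to its input;
- $\mathsf T_j$ bound the expected remaining cost of a detector call, and the expected cost of a sample.

All three are $K^{O(1)}$ at a leaf. A detector sees its input only through queries, so these bounds do not depend on how that input is computed.

In Lemmas 1–4, a parent combines $K^{O(1)}$ outputs of its children using $K^{O(1)}$ further operations. Each child output is evaluated on the corresponding half of the parent's argument. A child's query is answered with $K^{O(1)}$ queries to the parent's input and evaluations of stored programs. Hence

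$$\mathsf S_j\le K^{O(1)}\mathsf S_{j-1},\qquad \mathsf Q_j\le K^{O(1)}\mathsf Q_{j-1},\qquad \mathsf T_j\le K^{O(1)}\big(\mathsf T_{j-1}+\mathsf Q_{j-1}\mathsf S_j\big).$$

The exponents are absolute constants, so all three quantities are $K^{O(j+1)}$. A query to $F$ uses at most $k\Gamma$ queries to $p$. Steps 2 and 3 make $K^{O(1)}$ top-level calls to detectors and samplers. The total expected time is thus $K^{O(\log n)}$. Since

$$\log K=O\big(\delta^{-1}\log(n/\epsilon)\log(nqr/\epsilon)\big),$$

this is the stated bound.

Finally, the run uses $K^{O(\log n)}$ concentration bounds. This count includes those in Lemma 2 for each of the at most $r^3$ pairs of tests at a node. Each fails with probability at most $2e^{-K}$. For large $C$, their total failure probability is below $0.01$, so the algorithm succeeds with probability at least $0.97$. ∎

Because $p$ is arbitrary, the theorem transfers to the conditional sampling model of [13,14]. The simulation below follows Liu and Moitra.

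**Corollary 1.** *The error and time bounds of Theorem 1 also hold when the only oracle takes a prefix and returns a sample of the next symbol. On prefixes of probability zero, the oracle may use any fixed law.*

*Pro.* The first time a prefix is needed, draw $m=\lceil q(100n/\epsilon)^2\rceil$ next symbols and store their empirical law. These laws define a random distribution $p'$ that we can sample and query exactly. Coupling $p$ and $p'$ one symbol at a time gives $\mathbb E\,d_{TV}(p,p')\le n\sqrt{q/m}\le\epsilon/100$. So with probability $0.99$, we have $d_{TV}(p,p')\le\epsilon$ and $\mathrm{OPT}_r(p')\le\mathrm{OPT}_r(p)+\epsilon$. Apply the algorithm to $p'$ and rescale $\epsilon$. ∎

We also obtain a learner for deterministic automata that tolerates adversarial labels under dependent inputs.

**Corollary 2.** *Suppose we have sample and query access to an unknown $r$-state HMM $p_0$, and membership queries to an arbitrary $f:\Sigma^n\to\{0,1\}$. Let $\eta$ be the least error under $p_0$ of a deterministic automaton with $s$ states. A classifier of error at most $(2+\delta)\eta+\epsilon$ can be found, with probability $9/10$, in the time of Theorem 1 with $rs$ in place of $r$.*

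*Proof.* Identify $\{0,1\}$ with two letters of $\Sigma$, and let $p$ be the law of $(x,f(x))$ for $x\sim p_0$. Replacing $f$ by the best automaton gives an HMM with $rs$ states at distance $\eta$ from $p$. Compute $\hat h$, and predict the label $b$ that maximizes $\hat h(x,b)$. If this prediction is wrong at $x$, then $\sum_b|p(x,b)-\hat h(x,b)|\ge p_0(x)$. The classification error is therefore at most $2d_{TV}(p,\hat h)$. Rescale $\delta$ and $\epsilon$. ∎

## 5 Conclusion

With sample and query access, any sequence model can be replaced by a stand-alone model nearly as accurate as its best HMM approximation. The approximation factor can be any constant above one, independently of the length and the number of states. The main tool is a sampled principal component regression that can be composed to logarithmic depth, because its sampling overhead and detection threshold are reset after each merge.

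Whether the problem can be solved in polynomial time remains open. Our exponent has two sources: the recursion contributes $\log n$, and splicing contributes $\delta^{-1}\log(n/\epsilon)$. The pruning argument also relies on hidden states, so we do not cover the signed low-rank models allowed in the correctly specified setting of [13,14].
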